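# Watching Will Not Help You: Controller Synthesis with Zero Leakage Beyond a Finite Lead Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Yang, Mangharam and Yin call a controller unpredictable if an eavesdropper who knows it is never certain, $K$ steps ahead, when a task will be completed. We ask when eavesdropping can be made exactly worthless. We study finite, partially observed stochastic plants with randomized controllers, starting from a fully randomized nominal policy.

If the nominal closed loop is ergodic and its nonzero decaying modes are controllable and observable, then for every large $K$ an exponentially small change of the policy makes the entire trajectory from time $t+K$ independent of everything up to time $t$. Its law does not depend on $t$, and all long-run average costs are unchanged. The hypothesis holds for almost every plant with at least two inputs and two outputs. Whether some controller hides the entire future in this way is decidable in polynomial time under full observation and undecidable under partial observation.

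If only completion times are secret and the intruder shares the controller's observations, no condition on controllability or observability of modes is needed. For a regular closed loop that has a recognizable recurrent state or starts in steady state, it suffices that the inputs affect completion times at all.

**Keywords:** Information-Flow Security, Unpredictability, Partial Observation, Finitely Dependent Processes.

## 1. Introduction

Autonomous systems often run public control software and communicate over channels that others can read. An eavesdropper can then forecast their behavior and time an attack. Chen et al. (2022) formalized this threat for co-safe linear temporal logic (scLTL) tasks. They synthesize controllers under which an intruder with the controller's observations is never certain of the completion time $K$ or more steps in advance. They leave open the case of an intruder with different observations.

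An intruder with one chance to attack, however, needs only good odds. One would therefore like secrecy in Shannon's sense: observations should not improve the odds at all. Ordinary randomization gives this only in the limit, since a Markov chain typically retains some memory of its past at every lag. Exact secrecy also looks circular. Each new observation shifts the intruder's forecast, and each correction changes what the intruder later sees. A controller with poor sensors does not even know which forecast it should correct.

*Our Contributions:* We show that exact secrecy is nevertheless attainable at a finite lead time. We work with stochastic plants and modify a given, fully randomized nominal policy.

- **The entire future, against every passive intruder (Theorem 1).** Suppose the nominal chain is ergodic and satisfies a controllability and observability condition. For every large $K$, an exponentially small modification makes the future after $K$ steps independent of the past and leaves state–input frequencies exactly unchanged. The intruder may see every state and input. The condition is generic even when the controller has a one-bit sensor.
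- **The limits of this guarantee (Theorem 2).** Under full observation we characterize the plants that admit it and decide the question in polynomial time. Under partial observation the question is undecidable. In a plant without self-loops, no finite-memory controller achieves it.
- **Completion times, despite uncontrollable modes (Theorem 3).** Suppose the intruder shares the controller's observations. Under the regularity and initialization assumptions of Section 6, any influence of the inputs on completion times suffices to hide those times exactly beyond some lead time. This covers both one-shot and repeated tasks.

The lead time must be sufficiently large, and we do not minimize it. Tasks are completed with probability one. Thus we address differing observations in the stochastic setting, and make no claim about deterministic controllers.

*Related Work:* The notion of Chen et al. builds on pre-opacity (Yang and Yin, 2023). Incomparable observations are a long-standing difficulty in opacity enforcement; see Yin (2026) and Cui et al. (2026). Evasion games with a time lag minimize the probability of a correct guess (Ferguson, 1967), and Savas et al. (2021) maximize trajectory entropy under partial observation. Ye et al. (2026) obtain perfect privacy for a Markov source by withholding data. Here nothing is withheld.

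The closest mathematical result is due to Holroyd and Liggett (2016). They construct stationary finitely dependent colorings and deduce that every non-lattice shift of finite type carries a finitely dependent process; see also Chandgotia and Thorat (2026). In control terms, that is the case of a noiseless, fully observed plant. We use their coloring to schedule corrections, thinning it in the spirit of the nets of Holroyd et al. (2017). Our contribution is to handle noise that the controller cannot remove and states that it cannot see.

We also use observable operators (Jaeger, 2000), linear models of controlled distributions (Meyn et al., 2015), output deadbeat control (Kimura and Tanaka, 1981) and predictor feedback (Manitius and Olbrot, 1979). The idea of committing to future behavior in order to evaluate present secrecy comes from Chen et al.

## 2. Motivating Example

Take the six-region robot of Chen et al., give equal probabilities to its uncertain moves, and let it return to Region 1 after each delivery in Region 6.

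| Region | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| next under $c_1$ | 2 | 4 or 5 | 6 | 5 or 6 | 4 | 1 |
| next under $c_2$ | 2 | 3 | 6 | 3 | 6 | 1 |

Their 3-step unpredictable controller uses $c_1$ in Regions 2 and 4, and $c_2$ in Region 5. An intruder who sees the robot in Region 1 and bets on delivery three steps later wins with probability $3/4$.

Choosing inputs by a fair coin makes the robot forget its position gradually, but never completely. The resulting transition matrix has trace zero, so it has an eigenvalue other than $0$ and $1$. Hence none of its powers has rank one.

Section 7 shows that slight biases in this coin produce complete forgetting. This holds even if the robot senses only whether it is in Region 6, while the intruder tracks it exactly.

## 3. Preliminary

### 3.1 System Model

A plant is a tuple $G=(X,\beta,U,(P_u)_{u\in U},O,H)$. Here $X$, $U$ and $O$ are finite sets of states, inputs and outputs, $\beta$ is the initial distribution, each $P_u$ is a stochastic matrix, and $H:X\to O$ is the output map. Put $n=|X|$. An input that is unavailable at a state is identified there with an available one.

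The state, input and output at time $t$ are $x_t$, $u_t$ and $o_t=H(x_t)$. Measures are row vectors and functions are column vectors. We write $\mathbf 1$ for the all-one column and $\delta_x$ for a point mass.

### 3.2 Temporal Logic Tasks

As in Chen et al., the automaton of an scLTL formula is included in the state. The task is then described by a set $F$ of completion states and a set $A$ of *active* states.

- In a **repeated** task the automaton restarts after each completion, and $A=X$.
- In a **one-shot** task, $A$ consists of the states before completion and supports $\beta$. The plant leaves $A$ only by entering $F$, and neither set can be entered from outside $A$. We write $T$ for the completion time.

### 3.3 Controller

A controller $C$ maps each history $o_0u_0\cdots o_t$ to a distribution on $U$. A *nominal policy* is a memoryless controller $\sigma$ with $\sigma(u|o)>0$ for all $u,o$. We call $C$ *$\varepsilon$-close* to $\sigma$ if each of its input probabilities is within $\varepsilon$ of $\sigma(u|o_t)$. For small $\varepsilon$, the two permit the same finite paths.

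We may describe a controller using private random variables. Averaging over them, conditionally on the history, gives a controller of the form above with the same trajectory law. This averaging preserves closeness.

Let $D_o$ be the diagonal indicator matrix of $H^{-1}(o)$, and put
$$
S_u=\sum_o\sigma(u|o)D_o,\qquad M_{(o,u)}=\sigma(u|o)D_oP_u,\qquad P=\sum_uS_uP_u .
$$
For a word $w\in(O\times U)^*$, let $M_w$ be the corresponding product. Then $\sum_{|w|=k}M_w=P^k$. We call $\sigma$ *ergodic* if $P^k\to\mathbf 1\mu$ for a distribution $\mu$.

## 4. Zero-Leakage Synthesis Problem

### 4.1 Intruder Model

The intruder is passive and knows the plant, the task and the controller. We consider two levels of information:
$$
\mathcal F_t=\text{the history }(o_0,u_0,\dots,o_t),\qquad
\mathcal G_t=\text{the history }(x_0,u_0,\dots,x_t).
$$
The first is the intruder of Chen et al., who also sees the inputs. A guarantee against the second covers every choice of intruder sensors, comparable with $H$ or not.

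### 4.2 Security Requirements

**Definition 1 (Perfect Unpredictability).** A controller is *perfectly $K$-step unpredictable with rate* $\theta>0$ if, for all $t\ge0$ and $s\ge t+K$,
$$
\Pr(x_{s+1}\in F\mid\mathcal F_t)=\theta\,\Pr(x_s\in A\mid\mathcal F_t).\tag{1}
$$

For a repeated task, every instant more than $K$ steps away is a completion instant with probability $\theta$, whatever has been observed. For a one-shot task, given $T>t+K$, the remaining time $T-t-K$ is geometric and independent of the observations.

**Definition 2 (Total Unpredictability).** A controller is *totally $K$-step unpredictable* if there is one law $\nu$ on $(X\times U)^\omega$ such that, for all $t\ge0$,
$$
\Pr\big((x_s,u_s)_{s\ge t+K}\in\cdot\mid\mathcal G_t\big)=\nu .
$$

The intruder now gains nothing from watching or from choosing its moment. Taking expectations shows that $\nu$ is stationary, so the property persists for larger $K$. For a repeated task whose completion states have positive probability under $\nu$, it implies Definition 1.

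**Problem 1.** Given $G$, a task and $\sigma$, find $K$ and a controller close to $\sigma$ that is totally, or at least perfectly, $K$-step unpredictable.

## 5. Forgetting Routines and Random Clocks

### 5.1 Controllable and Observable Modes

Let $\sigma$ be ergodic, and define
$$
\mathcal O=\operatorname{span}\{M_w\mathbf 1\},\qquad
\mathcal W=\operatorname{span}\{\mu M_wD_o\}.
$$
Intuitively, $\mathcal O$ contains the functions of the present state that later observations estimate without bias. The space $\mathcal W$ contains the signed measures on states that the controller can single out using earlier observations.

The controller acts by moving probability between inputs. Accordingly, put
$$
\mathcal V=\Big\{v\in\mathcal W^U:\sum_uv_u=0\Big\},\qquad vB=\sum_uv_uP_u,
$$
$$
\mathcal R=\operatorname{span}\{vBP^k:v\in\mathcal V,\ k\ge0\}.
$$

**Definition 3 (Kalman Condition).** The pair $(G,\sigma)$ satisfies the *Kalman condition* if all columns of $P^n-\mathbf 1\mu$ lie in $\mathcal O$ and all its rows lie in $\mathcal R$.

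In words, the modes with eigenvalues other than $0$ and $1$ must be observable and controllable. This is the typical situation.

**Proposition 1.** *Fix $X$, at least two inputs, a nonconstant $H$, and the uniform policy $\sigma$. For Lebesgue-almost every tuple $(P_u)$ of stochastic matrices, $\sigma$ is ergodic and the Kalman condition holds.*

### 5.2 Forgetting Routines

A *routine* of length $L$ is a controller that runs for $L$ steps and uses only the history since its own start. It is *forgetting* if the state after $L$ steps has law $\mu$ from every starting state.

**Proposition 2.** *Suppose $\sigma$ is ergodic and the Kalman condition holds. There are $c$ and $\rho<1$ such that, for every large $L$, some forgetting routine of length $L$ is $c\rho^L$-close to $\sigma$. When started from $\mu$, it has state–input law $\mu(x)\sigma(u|H(x))$ at every step.*

The routine forms a noisy, unbiased estimate of the starting state's influence. It waits until that influence is small and then cancels it in expectation. It never needs to identify the state.

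### 5.3 Random Clocks

Repeating the routine periodically can make the law of the future depend on $t$ modulo the period. A random phase does not solve this, because the intruder may learn it. We need a schedule that itself forgets.

**Proposition 3.** *For every power of two $L$, there is a stationary random set $Z\subseteq\mathbb Z$, unbounded in both directions, whose consecutive points are at distances in $[L,2L)$, and such that $Z\cap(-\infty,t]$ and $Z\cap(t+28L,\infty)$ are independent for every $t$.*

We call the points of $Z$ *ticks*.

### 5.4 Controller Synthesis Procedure

**Algorithm 1.**

1. Choose a forgetting routine whose length $L$ is a power of two.
2. Draw $Z$ as in Proposition 3, independently of the plant.
3. At each tick $t\ge0$, start the routine afresh.
4. Whenever no routine is running, use $\sigma$.

**Proposition 4.** *Algorithm 1 is totally $32L$-step unpredictable for every initial distribution.*

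Combining these results gives the main theorem.

**Theorem 1.** *Suppose $\sigma$ is ergodic and $(G,\sigma)$ satisfies the Kalman condition. There are $K_0$, $c$ and $\rho<1$ such that, for every $K\ge K_0$, some controller has the following properties for every initial distribution:*

1. *It is totally $K$-step unpredictable.*
2. *It is $c\rho^K$-close to $\sigma$.*
3. *For all $s\ge K$, $\Pr(x_s=x,u_s=u)=\mu(x)\sigma(u|H(x))$.*

*In particular, every state–input cost almost surely has the same long-run average as under $\sigma$.*

### 5.5 Limits of Total Unpredictability

An *end component* is a nonempty set $X'\subseteq X$ with nonempty input sets $U'(x)$ under which $X'$ is closed and strongly connected. An *uncontrollable mode* of it is a nonzero $f:X'\to\mathbb C$ such that, for some $z\notin\{0,1\}$,
$$
(P_uf)(x)=zf(x)\qquad\text{for all }x\in X',\ u\in U'(x).
$$
A controller has *finite memory* if the plant state and a finite memory state together form a time-homogeneous Markov chain.

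**Theorem 2.** *Call $(G,F)$ solvable if, for some $K$, a totally $K$-step unpredictable controller visits $F$ infinitely often almost surely.*

1. *Let $H$ be injective. Then $(G,F)$ is solvable if and only if some end component meets $F$, has no uncontrollable mode, and can be reached with certainty in a bounded number of steps. For rational data this is decidable in polynomial time.*
2. *For general $H$, solvability is undecidable, even when all transition probabilities are positive rationals.*
3. *If $P_u(x,x)=0$ for all $x,u$, no finite-memory controller is totally $K$-step unpredictable for any $K$.*

Thus no decidable condition can characterize solvability for all partially observed plants.

## 6. Forecast Feedback for Completion Times

An uncontrollable mode, such as slowly changing weather, cannot be hidden. Its effect on completion times can still be cancelled.

### 6.1 Assumptions

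In this section, all vectors and matrices are restricted to $A$. For a one-shot task, $P$ is therefore substochastic.

We call $\sigma$ **regular** if $\lambda^{-k}P^k\to h\mu$ for some $\lambda>0$, a strictly positive column $h$, and a distribution $\mu$. For repeated tasks this is ergodicity. It holds whenever $P$ is primitive. We regard $\mu$ as the steady state and define $\mathcal W$, $\mathcal V$ and $B$ from it as before.

The plant is **anchored** if one of the following holds:

- $\beta\in\mathcal W$, for example $\beta=\mu$;
- some $x^*$ with $\mu(x^*)>0$ is the only active state with output $H(x^*)$.

A recognizable base station gives the second condition, as does full observation.

The plant is **responsive** if, when it starts from $\mu$, the sequence $(\Pr(x_s\in F))_{s\ge1}$ is not the same for all controllers.

### 6.2 The Linear System of Forecasts

Let $f_u(x)$ be the probability of entering $F$ from $x$ under $u$, and put
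$$
\theta=\sum_u\mu S_uf_u,\qquad r_u=f_u-\theta\mathbf 1,\qquad r=\sum_uS_ur_u,\qquad vd=\sum_uv_ur_u .
$$
Then $\mu r=0$. Also, $\theta=\mu(F)$ for a repeated task and $\theta=1-\lambda$ for a one-shot task.

Suppose the forecast of the state at time $s$ is $b$, and the joint forecast of the state and input $u$ is $bS_u+v_u$. Then the next state forecast and the difference between the two sides of (1) are, respectively,
$$
bP+vB\qquad\text{and}\qquad br+vd.\tag{2}
$$
We treat (2) as a linear system with input $v$ and a scalar output.

**Proposition 5.** *If $\sigma$ is regular and the plant is responsive, there is a linear map $\Phi:\mathbb R^A\to\mathcal V$ with $\mu\Phi=0$ such that $\hat P=P+\Phi B$ has spectral radius below $\lambda$ on $\mathbb R^A/\mathbb R\mu$, and*
$$
\hat P^{\,n}(r+\Phi d)=0 .
$$

The controller must realize $v$ without seeing the state. Let the *window* be the word of the last $\ell$ output–input pairs, padded arbitrarily at the start. A *rule* $\pi(u|w,o)$ chooses an input from the window and the current output. Write $[q]=q/(q\mathbf 1)$ and $q^*(w,\cdot)=\lambda^{-\ell}\mu M_w$.

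**Proposition 6.** *If $\sigma$ is regular and the plant is anchored, there are $\ell\ge1$, $\eta>0$ and $c$ with the following property. Under any controller, let $q\ne0$ be the forecast, given $\mathcal F_t$, of the window and active state at a time at least $t+\ell$. If $\|[q]-q^*\|_1\le\eta$, then for every $v\in\mathcal V$ there are numbers $g_u(w,o)$ with*
$$
\sum_{w,o}g_u(w,o)\,q(w,\cdot)D_o=v_u,\qquad \sum_ug_u=0,\qquad |g_u|\le \frac{c\|v\|}{q\mathbf 1}.\tag{3}
$$

### 6.3 Controller Synthesis Procedure

The controller fixes each rule $L$ steps before using it. It can therefore compute the intruder's $L$-step forecast exactly.

**Algorithm 2.** Set $\pi_0=\dots=\pi_{L-1}=\sigma$. At each time $t$:

1. From $\mathcal F_t$ and $\pi_t,\dots,\pi_{t+L-1}$, compute the forecast $q_t$ of the window and active state at time $t+L$. Let $b_t$ be its state marginal.
2. If $b_t=0$, set $\pi_{t+L}=\sigma$. Otherwise set $\pi_{t+L}=\sigma+g$, where $g$ satisfies (3) for $q=q_t$ and $v=b_t\Phi$.
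3. Choose $u_t$ by the rule $\pi_t$.

**Theorem 3.** *Consider a one-shot or repeated task. Suppose $\sigma$ is regular and the plant is anchored and responsive. There are $K_0$, $c$ and $\rho<1$ such that, for every $K\ge K_0$, Algorithm 2 with $L=K-n$ defines a controller that is perfectly $K$-step unpredictable with rate $\theta$ and is $c\rho^K$-close to $\sigma$.*

*The task is completed almost surely. A repeated task is completed infinitely often, and its state–input law converges to the nominal stationary one.*

*If instead $\sigma$ is regular, $\beta\in\mathcal W$ and the plant is not responsive, then the forecasts $\Pr(x_s\in F\mid\mathcal F_t)$, $s>t$, do not depend on the controller.*

For regular $\sigma$ and $\beta\in\mathcal W$, this is a dichotomy. Either control has no effect on completion forecasts, or it can remove the leakage beyond some lead time completely.

## 7. Illustrative Case Study

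Return to Section 2. Let $\sigma$ be uniform, and let the robot sense only whether it is in Region 6. The chain is irreducible and has cycles of lengths 4 and 5. It is therefore ergodic, with
$$
\mu=(14,14,10,6,5,14)/63 .
$$

*Observability.* Let $e_i$ be the indicator of Region $i$. The space $\mathcal O$ contains
$$
e_6,\quad P_{c_1}e_6=e_3+\tfrac12e_4,\quad P_{c_2}e_6=e_3+e_5,\quad P_{c_2}^2e_6=e_2+e_4,\quad P_{c_2}^3e_6=e_1 .
$$
These span the annihilator of $y=(0,-2,-1,2,1,0)$. Since $yP=0$ and $y\mathbf 1=0$, the columns of $P^6-\mathbf 1\mu$ lie in $\mathcal O$.

*Controllability.* Starting from $\delta_6$, we find in $\mathcal W$ the vectors $\delta_1$, $\delta_2$, $\delta_3$, $\delta_4+\delta_5$ and $\delta_4+\frac12\delta_5$. Hence $\mathcal W=\mathbb R^6$. Comparing the two inputs in Regions 5 and 4 puts $\delta_4-\delta_6$ and $\frac12(\delta_5+\delta_6)-\delta_3$ in $\mathcal R$.

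The space $\mathcal R$ is invariant under $P_{c_2}$, because it contains the rows of $P_{c_2}-P$. Applying $P_{c_2}$ yields $\delta_3-\delta_1$, $\delta_6-\delta_2$ and $\delta_1-\delta_6$. Thus $\mathcal R$ contains every zero-sum row.

Theorem 1 applies. For large $K$, the robot keeps its delivery rate $2/9$. An intruder who tracks it exactly and names an instant at least $K$ steps ahead is right with probability exactly $2/9$. By Theorem 2, no finite-memory controller is totally unpredictable here.

Now add observed two-state weather that persists with probability $0.9$ and changes the probabilities of the uncertain moves, keeping them positive. Total unpredictability is impossible, since the weather remains correlated with its past. However, the plant is regular and anchored. It is also responsive: always choosing $c_2$ gives delivery rate $1/4$, whereas $\sigma$ gives less. By Theorem 3, delivery forecasts can still be made constant for an intruder who shares the robot's observations, including the weather.

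## 8. Conclusion

Under ergodicity and a generic linear-algebraic condition, a public randomized controller can hide its entire future beyond a finite lead time from every passive intruder, at no long-run cost. For regular, anchored plants and an intruder with the controller's observations, completion times can be hidden whenever the inputs affect them. Finding the least lead time for a given plant remains a separate problem.

## Appendix A. Proofs

We use two elementary facts throughout.

**(F1)** For a controller $C$, let $\Lambda(w)$ be the product of the ratios $C/\sigma$ along $w$. From initial law $p$, the probability of producing $w$ and then being in state $x$ with output $o$ is $\Lambda(w)(pM_wD_o)(x)$.

**(F2)** The spaces $\mathcal W$ and $\mathcal O$ are invariant under all $D_o$ and $P_u$, acting on the right and left respectively. This follows from $\sigma>0$ and $\sum_oD_o=I$. Moreover, words of length exactly $n$ suffice to span them. Indeed, the spans over words of length $k$ increase with $k$, because $\mu P$ is a nonzero multiple of $\mu$ and, for $\mathcal O$, because $P\mathbf 1=\mathbf 1$. Each span determines the next by a fixed rule, so they stabilize by $k=n$.

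Both (F1) and the statements about $\mathcal W$ also hold for the restricted matrices of Section 6, since $A$ is never re-entered.

### Proof of Proposition 1

Almost every tuple has positive entries. Then $\sigma$ is ergodic and $\mu$ is a rational function of the entries. Choose $o$ with $f=D_o\mathbf 1$ nonconstant, choose two inputs $1,2$, and put $y=\mu(P_1-P_2)$. Suppose each of the lists
$$
\mathbf 1,f,Pf,\dots,P^{n-2}f\qquad\text{and}\qquad y,yP,\dots,yP^{n-2}
$$
is linearly independent. Then $\mathcal O=\mathbb R^X$ and $\mathcal R$ contains all zero-sum rows, so the Kalman condition holds. The relevant minors are rational functions, so it suffices to give one positive example.

Let $\mu$ be uniform. Choose $J$ with $J\mathbf 1=0$ and $\mu J=0$ whose restriction to the annihilator of $\mu$ has cyclic vector $f-(\mu f)\mathbf 1$. Its dual action on zero-sum rows also has a cyclic vector, say $e$. For small $\varepsilon>0$, take every $P_u$ equal to $\mathbf 1\mu+\varepsilon J$, then add $\varepsilon\mathbf 1e$ to $P_1$ and subtract it from $P_2$. Now $P=\mathbf 1\mu+\varepsilon J$ and $y=2\varepsilon e$, so both lists are independent. ∎

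### Proof of Proposition 2

Put $E_k=P^k-\mathbf 1\mu$. Then $\mu E_k=0$ and $\|E_k\|=O(\rho^k)$ for some $\rho<1$. For $k\ge n$ we have $E_k=P^{k-n}E_n=E_nP^{k-n}$. Its columns therefore lie in $\mathcal O$ and its rows in $\mathcal R\subseteq\mathcal W$.

*Step 1: representing matrices by functions of the history.* Let $\mathcal S$ be the space of matrices with columns in $\mathcal O$ and rows in $\mathcal W$. For $i\ge3n$, consider functions $g(w,o)$ on words of length $i$ that depend only on the first $n$ letters $w'$, the last $n$ letters $w''$, and $o$. Define
$$
\Psi_i(g)=\sum_{w,o}g(w,o)M_wD_o=\sum_{w',w'',o}g(w',w'',o)\,M_{w'}P^{i-2n}M_{w''}D_o .
$$
Since $P^{i-2n}\in\mathcal S$, (F2) shows that $\Psi_i$ takes values in $\mathcal S$. As $i\to\infty$, it converges to
$$
\Psi_\infty(g)=\sum_{w',w'',o} g(w',w'',o)\,(M_{w'}\mathbf 1)(\mu M_{w''}D_o),
$$
which is onto $\mathcal S$ by (F2). Let $\Theta$ be a linear right inverse of $\Psi_\infty$. For large $i$, the maps $\Theta(\Psi_i\Theta)^{-1}$ are uniformly bounded linear right inverses of $\Psi_i$.

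*Step 2: the correction.* By Cayley–Hamilton, $\mathcal R=\sum_{j<n}\mathcal VBP^j$. Hence we can choose $v^0,\dots,v^{n-1}\in\mathcal V$, linearly in $e\in\mathcal R$, such that
$$
eP^n+\sum_{j<n}v^jBP^{n-1-j}=0 .
$$
Apply this to each row of $E_k$. We obtain matrices $T_{j,u}=E_k\Gamma_{j,u}$, with $\Gamma_{j,u}$ independent of $k$, satisfying
$$
T_{j,u}\in\mathcal S,\qquad\sum_uT_{j,u}=0,\qquad\mu T_{j,u}=0,
$$
$$
E_kP^n+\sum_{j,u}T_{j,u}P_uP^{n-1-j}=0.\tag{4}
$$
Step 1 gives functions $g_{j,u}=O(\rho^k)$ with $\Psi_{k+j}(g_{j,u})=T_{j,u}$ and $\sum_ug_{j,u}=0$.

*Step 3: the routine.* Put $k=L-n$. Use $\sigma$ at steps $0,\dots,k-1$. At step $k+j$, use
$$
C(u|w,o)=\sigma(u|o)+g_{j,u}(w,o)/\Lambda(w).
$$
If $\Lambda\ge1/2$, the next ratio $C/\sigma$ is $1+O(\rho^k)$. Only $n$ steps are modified. By induction, for large $k$ we always have $\Lambda\ge1/2$, and $C$ is a distribution within $O(\rho^k)$ of $\sigma$.

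Let $Q_i=\sum_{|w|=i}\Lambda(w)M_w$ be the $i$-step transition matrix. By (F1), the matrix of joint probabilities of the state and input $u$ at step $i=k+j$ is
$$
\sum_{w,o}\Lambda(w)C(u|w,o)M_wD_o=Q_iS_u+T_{j,u}.
$$
Thus $Q_{i+1}=Q_iP+\sum_uT_{j,u}P_u$. Since $Q_k=\mathbf 1\mu+E_k$, equation (4) gives $Q_L=\mathbf 1\mu$. Finally, $\mu T_{j,u}=0$ shows inductively that, from $\mu$, the state–input law is $\mu S_u$ at every step. ∎

### Proof of Proposition 3

We use Theorem 1 of Holroyd and Liggett (2016). There is a stationary process $(\chi_i)_{i\in\mathbb Z}$ in $\{1,2,3,4\}$, with $\chi_i\ne\chi_{i+1}$, such that $(\chi_j)_{j<i}$ and $(\chi_j)_{j>i}$ are independent for each $i$.

For $L=1$, take $Z=\mathbb Z$. Given $Z$ for $L$, color its ticks in order with an independent copy of $\chi$. The colored set is stationary, because a time shift only reindexes $\chi$ by an amount depending on $Z$.

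Its restrictions to $(-\infty,t]$ and $(t+28L,\infty)$ are independent. Indeed, at least one tick lies between them. Given $Z$, the two color sequences, read outward, are therefore independent, with laws that do not depend on $Z$. The two sets of positions are independent by hypothesis.

Keep the ticks whose color exceeds the colors of both neighbors. A monotone run has at most three steps, so consecutive kept ticks are between two and six ticks apart. Their distance lies in $[2L,12L)$. Divide each such gap, from the left, into pieces of length $2L$ and a final piece of length in $[2L,4L)$. Let $Z'$ be the set of all endpoints.

Then $Z'$ is stationary and has gaps in $[2L,4L)$. Membership of $s$ in $Z'$ depends only on the colored ticks within distance $14L$ of $s$. Hence its restrictions to $(-\infty,t]$ and $(t+56L,\infty)$ are independent. This is the claim for $2L$. ∎

### Proof of Proposition 4

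Fix $t$ and put $K=32L$. Let $\tau'$ be the last tick at or before $t+K$, and let $\tau$ be the preceding tick. Then $\tau>t+28L$.

Condition on $Z$ and on the trajectory up to $\tau$. The routine started at $\tau$ ends with law $\mu$, and $\sigma$ preserves $\mu$. Thus $x_{\tau'}$ has law $\mu$. From $\tau'$ onward, the controller uses no earlier observation.

Consequently, given $Z$ and $\mathcal G_t$, the law of $(x_s,u_s)_{s\ge t+K}$ is a fixed function of $(Z-t)\cap(28L,\infty)$. This set is independent of $\mathcal G_t$, because the trajectory up to $t$ is generated from $Z\cap[0,t]$ and independent noise. By stationarity, its law does not depend on $t$. Averaging over it gives $\nu$. ∎

### Proof of Theorem 1

Let $L$ be the largest power of two with $32L\le K$, so $L>K/64$. Propositions 2 and 4 give statements 1 and 2, after adjusting the constants. For $s\ge K$, given $Z$, the state at the last tick not after $s$ has law $\mu$. The last assertion of Proposition 2 then gives statement 3.

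From time $K$ onward the process is stationary and finitely dependent, hence ergodic. The ergodic theorem gives the assertion about costs. ∎

### Proof of Theorem 2

**Part 1.** On an end component, replace each disallowed input by an allowed one, and let $P$ be the average of the resulting matrices. Define
$$
\mathcal N=\{f:(P_u-P_{u'})P^kf=0\text{ for all }u,u'\text{ and }k\ge0\},\qquad
\mathcal N'=P^n(P-I)\mathcal N .
$$
The space $\mathcal N$ is the largest $P$-invariant subspace on which all $P_u$ agree. Since $P$ is irreducible, its eigenvalue $1$ is algebraically simple. Thus $\mathcal N'$ is the part of $\mathcal N$ belonging to eigenvalues outside $\{0,1\}$. The component has no uncontrollable mode exactly when $\mathcal N'=0$.

*Sufficiency.* A component without an uncontrollable mode is aperiodic, since a cyclic decomposition would give a mode with $z$ a root of unity. Under full observation, $\mathcal W$ and $\mathcal O$ are the whole space, and $\mathcal N$ is the annihilator of $\mathcal R$. As $\mathcal N'=0$, each element of $\mathcal N$ is a constant plus a vector on which $P$ is nilpotent. The matrix in Definition 3 annihilates both, so the Kalman condition holds.

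Reach the component, remain in it until a fixed time $m$, and then start the controller of Theorem 1. This is totally $(K+m)$-step unpredictable; for $t<m$, condition first on $\mathcal G_m$. It visits $F$ with positive frequency.

*Necessity.* Take the state–input pairs of positive probability under $\nu$. By stationarity they form a closed set. It is strongly connected, because $x_K$ and $x_{2K}$ are independent. It meets $F$ and is reached with certainty at time $K$.

If $f$ were an uncontrollable mode of it, conditioning $f(x_{2K})$ and $f(x_{2K+1})$ on $\mathcal G_K$ would give
$$
z^Kf(x_K)=\mathbb E_\nu f=z^{K+1}f(x_K).
$$
Then $f$ would vanish on the component, a contradiction.

*Algorithm.* Compute the maximal end components, which takes polynomial time (Baier and Katoen, 2008). In each, delete every state at which some element of $\mathcal N'$ is nonzero. Recompute the maximal end components on the remaining states, and repeat until nothing is deleted.

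No end component without an uncontrollable mode loses a state. To see this, restrict to it the space $\mathcal N'$ of the enclosing component. All its allowed inputs act on the image by one operator, whose eigenvalues lie outside $\{0,1\}$. A nonzero image would therefore yield a mode.

At termination, the remaining components have no uncontrollable mode and contain every end component with that property. Test each for meeting $F$ and for sure reachability in the original plant. There are at most $n$ deletion rounds. Each uses graph algorithms and rational linear algebra, since $k<n$ suffices in the definition of $\mathcal N$.

**Part 2.** It is undecidable whether a rational probabilistic automaton accepts some word with probability at least a given rational threshold (Paz, 1971). Subtracting the acceptance probability from the threshold gives the following undecidable problem. Given rational $m\times m$ matrices $J_a$, a row $\alpha$ and a column $\gamma$ with $\alpha\gamma>0$, is $\alpha J_w\gamma\le0$ for some word $w$?

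Add letters $e$ and $\#$ with $J_e=I$ and $J_\#=\gamma\alpha$. The rank-one letter follows the mortality construction of Paterson (1970). Take $m+1$ states, a constant output, $F=X$, and $\beta=\mu$ uniform. Choose rational matrices $R,R'$ with $R'R=I_m$, $\mu R=0$ and $R'\mathbf 1=0$. For small rational $\varepsilon>0$, the matrices
$$
P_a=\mathbf 1\mu+\varepsilon RJ_aR'
$$
are positive and stochastic. Their products are $P_w=\mathbf 1\mu+\varepsilon^{|w|}RJ_wR'$.

If $\alpha J_w\gamma\le0$, some convex combination of $J_{\#w\#}$ and $J_{\#e^{|w|}\#}$ is zero. Choosing between these two input words with those probabilities is a forgetting routine. Pad its length to a power of two and apply Proposition 4.

Otherwise $\alpha J_w\gamma>0$ for every word over the enlarged alphabet. Since the output is constant, a controller's first $K$ inputs have a law $p$ unaffected by the states. Total unpredictability at $t=0$ would make all rows of $\sum_wp(w)P_w$ equal. Multiplying by the zero-sum row $\alpha R'$ and the column $R\gamma$ gives
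$$
0=\varepsilon^K\sum_wp(w)\,\alpha J_w\gamma>0,
$$
a contradiction.

**Part 3.** Schramm's theorem (Holroyd and Liggett, 2016, Proposition 3) states that no finitely dependent proper coloring of $\mathbb Z$ is a function of a stationary finite-state Markov chain.

Suppose a finite-memory controller were totally unpredictable. From every time $s\ge K$, the state sequence has the same law. A Cesàro limit of the distributions of the finite closed-loop chain is stationary and produces that same law. The state sequence is finitely dependent, and consecutive states differ. This contradicts Schramm's theorem. ∎

### Proof of Proposition 5

Start the plant from $\mu$ under any controller. By (F1), the joint law $y_{s,u}$ of the active state and input $u$ lies in $\mathcal W$. With $b_s=\sum_uy_{s,u}$, the vectors $y_{s,u}-b_sS_u$ form an element of $\mathcal V$, so (2) applies.

Suppose that
$$
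vd=0\quad\text{and}\quad vBP^kr=0\qquad\text{for all }v\in\mathcal V,\ k\ge0.\tag{5}
$$
Since $\mu P^kr=0$, every controller then satisfies $\Pr(x_{s+1}\in F)=\theta\Pr(x_s\in A)$. For either kind of task, this determines all completion probabilities. So responsiveness implies that (5) fails.

Choose $v^*$ for which the sequence $\gamma_0=v^*d$, $\gamma_k=v^*BP^{k-1}r$ is nonzero. Let $\gamma_j$ be its first nonzero term, and put
$$
b\Phi_0=-\frac{bP^jr}{\gamma_j}\,v^*,\qquad\hat P_0=P+\Phi_0B .
$$
With inputs $a_iv^*$, the output of (2) at time $i+j$ is $b_iP^jr+a_i\gamma_j$. Therefore $\hat P_0^{\,j}(r+\Phi_0d)=0$. Also $\mu\Phi_0=0$, so the system descends to $Y=\mathbb R^A/\mathbb R\mu$. By regularity, $P$ has spectral radius below $\lambda$ on $Y$.

Let $Y_s$ be the real spectral subspace of $\hat P_0$ on $Y$ for eigenvalues with $0<|z|<\lambda$. Since $\hat P_0$ is invertible on $Y_s$, the output $r+\Phi_0d$ vanishes there.

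On $Y/Y_s$, every eigenvalue of $\hat P_0$ is zero or has modulus at least $\lambda$. An uncontrollable eigenvalue has an eigenfunctional annihilating $\mathcal VB$, so it is also an eigenvalue of $P$ on $Y$. It must therefore be zero.

By pole placement, a linear system whose uncontrollable eigenvalues are all zero can be made nilpotent by feedback (Wonham, 1985). Let $\Phi_1$ be such a feedback on $Y/Y_s$, lifted to $\mathbb R^A$, and set $\Phi=\Phi_0+\Phi_1$. Then $\hat P$ agrees with $\hat P_0$ on $Y_s$, and $\hat P^{\,n}$ maps $Y$ into $Y_s$, where the output vanishes. Both assertions follow. ∎

### Proof of Proposition 6

We choose a set of windows, called *probes*, such that

- $q(w,\cdot)\in\mathcal W$ for every probe $w$ and every forecast $q$ in the statement;
- the vectors $q^*(w,\cdot)D_o$, with $w$ a probe, span $\mathcal W$.

By (F1), $q(w,\cdot)$ is a linear combination of vectors $\beta M_{w'}M_w$. If $\beta\in\mathcal W$, take $\ell=n$ and let every window be a probe. Both properties follow from (F2).

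Otherwise put $o^*=H(x^*)$, and take the windows whose first output is $o^*$. For every row $p$, the vector $pD_{o^*}$ is a multiple of $\mu D_{o^*}\in\mathcal W$. This gives the first property. Summing $q^*(w,\cdot)D_o$ over probes with a fixed suffix $w''$ of length $n$ gives
$$
\lambda^{-\ell}\mu D_{o^*}P^{\ell-n}M_{w''}D_o\ \longrightarrow\ \lambda^{-n}\mu(x^*)h(x^*)\,\mu M_{w''}D_o\qquad(\ell\to\infty).
$$
These sums lie in $\mathcal W$ and their limits span it. The second property therefore holds for large $\ell$.

Choose a basis of $\mathcal W$ among the probe vectors of $q^*$. For small $\eta$, the corresponding vectors of $[q]$ still form a basis, with uniformly bounded coordinate maps. Let $g_u$ be the coordinates of $v_u/(q\mathbf 1)$ in that basis, and zero elsewhere. This gives (3). ∎

### Proof of Theorem 3

Fix $\Phi$, $\ell$ and $\eta$ from Propositions 5 and 6. For a rule $\pi$, let $N_\pi$ be the transition matrix of the window and active state.

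*Step 1: nearby rules forget uniformly.* For $k\ge\ell$,
$$
N_\sigma^k\big((w,x),(w',x')\big)=(P^{k-\ell}M_{w'})(x,x').
$$
Hence $\lambda^{-k}N_\sigma^k\to hq^*$, where $h(w,x)=h(x)$.

For $R=hq^*$, the map $p\mapsto[pR]$ is constant on the probability simplex, and its denominator is at least $\min h>0$. By compactness, for all $R$ near $hq^*$ this map is defined, is $\frac12$-Lipschitz, and takes values within $\eta$ of $q^*$.

Choose $m$ so that $\lambda^{-m}N_\sigma^m$ lies in the interior of this neighborhood. Then choose $0<\delta<\frac12\min\sigma$ so that $\lambda^{-m}$ times any product of $m$ matrices of $\delta$-close rules lies in it too.

Let $\Pi$ be a product of $L\ge m$ such matrices. Split it into an initial part shorter than $m$, followed by blocks of length $m$. The initial part annihilates no nonzero nonnegative vector, since it can be extended to a block. Thus, for all nonzero $p,p'\ge0$,
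$$
p\Pi\ne0,\qquad\|[p\Pi]-q^*\|_1\le\eta,\qquad\|[p\Pi]-[p'\Pi]\|_1\le4\rho^L,\tag{6}
$$
where $\rho=2^{-1/m}$.

*Step 2: the algorithm is well defined.* On the affine space $b\mathbf 1=1$, the map $\phi(b)=[b\hat P]$ is smooth near $\mu$ and fixes $\mu$. Its derivative there is conjugate to $\hat P/\lambda$ on $\mathbb R^A/\mathbb R\mu$. By Proposition 5, there are a norm $|\cdot|$ and $\kappa<1$ such that
$$
|\phi(b)-\mu|\le\kappa|b-\mu|
$$
near $\mu$. In this norm, the last bound in (6) gives a bound $c_1\rho^L$ on state marginals. Put $\varepsilon_L=c_1\rho^L/(1-\kappa)$.

For large $L\ge\max(\ell,m)$, we show by induction, on histories of positive probability, that all rules are $\delta$-close to $\sigma$ and that
$$
|[b_t]-\mu|\le\varepsilon_L\qquad\text{whenever }b_t\ne0.\tag{7}
$$

First, (7) at time $t$ makes the new rule admissible. By (6), Proposition 6 applies to $q_t$. Since $\mu\Phi=0$, we have $\|b_t\Phi\|/(b_t\mathbf 1)=O(\varepsilon_L)$. Thus $g=O(\varepsilon_L)$, which is below $\delta$ for large $L$. By (3),
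$$
\Pr(x_{t+L}=\cdot\,,\ u_{t+L}=u\mid\mathcal F_t)=b_tS_u+(b_t\Phi)_u .\tag{8}
$$

At $t=0$, (7) follows from (6) with $\Pi=N_\sigma^L$ and $p'=q^*$. For the induction step, put $\Pi=N_{\pi_{t+1}}\cdots N_{\pi_{t+L}}$. Then
$$
q_{t+1}=p\Pi,\qquad q_tN_{\pi_{t+L}}=p'\Pi,
$$
where $p$ and $p'$ are the laws of the window and active state at time $t+1$, given $\mathcal F_{t+1}$ and $\mathcal F_t$ respectively. If $b_{t+1}\ne0$, then $p$, $p'$ and $b_t$ are nonzero. By (8), the state marginal of $p'\Pi$ is $b_t\hat P$. Hence
$$
|[b_{t+1}]-\mu|\le c_1\rho^L+|\phi([b_t])-\mu|\le c_1\rho^L+\kappa\varepsilon_L=\varepsilon_L .
$$
This completes the induction. Using $\sigma$ on impossible histories, we obtain a controller that is $O(\rho^L)$-close to $\sigma$.

*Step 3: exact secrecy.* Equation (8) gives $\mathbb E[b_{t+1}\mid\mathcal F_t]=b_t\hat P$. For $s=t+L+i$, equation (2) and the tower property therefore give
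$$
\Pr(x_{s+1}\in F\mid\mathcal F_t)-\theta\Pr(x_s\in A\mid\mathcal F_t)=b_t\hat P^{\,i}(r+\Phi d).
$$
This is zero for $i\ge n$, which is (1) with $K=L+n$.

We also have $\theta>0$. Otherwise $\sigma$ would never enter $F$ from $\mu$. Since $\sigma>0$, no controller would, contradicting responsiveness.

*Step 4: completion and costs.* For a one-shot task, (1) gives $T$ a geometric tail. For a repeated task, $F$ is reachable from every state and all input probabilities are bounded below, so $F$ is visited infinitely often almost surely.

In the repeated case, $\hat P\mathbf 1=\mathbf 1$ and $\hat P$ is stable modulo $\mu$. Thus $\mathbb E b_t=(\mathbb Eb_0)\hat P^{\,t}\to\mu$. By (8), the state–input law converges to $\mu S_u$.

*Step 5: the nonresponsive case.* Suppose (5) fails for some $v^*$. Start from $\mu$ and use $\sigma$, except at time $n$. By (F2), the controller can realize a small nonzero multiple of $v^*$ at that time. Some output of (2) then becomes nonzero, whereas all outputs vanish under $\sigma$. These outputs are determined by the completion probabilities, so the plant is responsive.

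A nonresponsive plant therefore satisfies (5). Let $p_t$ be the conditional law of the active state given $\mathcal F_t$. By (F1), it depends only on the history, and it lies in $\mathcal W$ when $\beta\in\mathcal W$. Applying (2) from $p_t$ shows that the two sides of (1) differ by $p_tP^{s-t}r$ under every controller, for all $s\ge t$.

For repeated tasks this determines the forecasts directly. For one-shot tasks it determines them inductively, since $\Pr(x_{s+1}\in A\mid\mathcal F_t)=\Pr(x_s\in A\mid\mathcal F_t)-\Pr(x_{s+1}\in F\mid\mathcal F_t)$. ∎
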